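\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}

\begin{document}
\title{Max-$\lambda$ Scheduling of Single-Buffer Bernoulli Queues: A Short Proof of Throughput Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $N$ single-buffer queues with independent Bernoulli arrivals, served by $M$ identical servers with no power constraint. The system is equivalent to a special case of a wireless file downloading problem. Wei and Neely showed that serving the non-empty queues with the largest arrival rates maximizes throughput among policies that cannot foresee arrivals. A short, self-contained proof of their theorem is given here. Each unused server is recorded as an empty buffer of arrival rate zero. With this convention, a single count of empty buffers obeys two monotone recursions, and one induction covers all policies, including those that idle. The same induction gives a coupling in which the largest-rate policy has delivered at least as many packets as any other policy at every time.
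\end{abstract}

\section{Introduction}

Consider $N$ queues that each have room for one packet. Time is slotted, and a controller can empty at most $M$ of the queues per slot. A packet then arrives to queue $n$ with probability $\lambda_n>0$, independently over queues and slots, and is lost if the buffer is occupied. The controller acts before it sees these arrivals and wants to deliver as many packets as possible. The \emph{Max-$\lambda$ policy} serves as many non-empty queues as it can, in decreasing order of $\lambda_n$.

This system arises in the work of Wei and Neely \cite{WN} on file downloading. They develop a Lyapunov indexing algorithm for a constrained restless bandit problem. In a special case with no power constraint, described in Section \ref{sec:model}, their algorithm becomes Max-$\lambda$. Their multi-user optimality theorem \cite[Theorem 3]{WN} states that it then maximizes throughput.

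This paper gives a simpler proof of that theorem. The single-user and average power results of \cite{WN} are separate statements and are not treated here. The proof has the following features:
\begin{itemize}
\item It consists of one inequality for service, one identity for arrivals, and an induction that combines them. There is no case analysis.
\item Policies that idle servers need no separate argument. Neither do ties among the rates.
\item It compares the cumulative numbers of delivered packets directly, for all horizons at once. Optimality follows both with probability 1 and in expectation.
\end{itemize}
The only outside fact used is the ergodic theorem for finite Markov chains, which identifies the long-run throughput of Max-$\lambda$ as a constant.

The proof in \cite{WN} has two parts. The first applies the stochastic ordering method of Tassiulas and Ephremides \cite{TE} to show that Max-$\lambda$ keeps the largest backlog among work-conserving policies. It tracks partial sums of the buffer states, with one case analysis for service (Appendix B of \cite{WN}) and another for arrivals. The backlog comparison is false for general policies, since a policy that never serves ends up with every buffer full. A second coupling, given there as a sketch, is therefore used to reduce general policies to work-conserving ones. The account in \cite[Theorem 4.4.1]{Wei} keeps this division. We know of no other proof for this model.

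The current paper takes two ideas from \cite{WN}: comparing partial sums in order of arrival rate, and pairing the $k$-th empty buffers of two systems. What changes is the quantity being compared. Here the partial sums count empty buffers \emph{together with all service opportunities wasted so far}. Every policy then adds exactly $M$ items to the count on every slot, which reduces the service step to one formula. Moreover, the first partial sum is the total wasted service, so the comparison already contains the throughput claim. Representing an idle server by a dummy queue is a familiar device; see, for example, \cite[Section 2]{ALV}. Coupling Bernoulli variables through a common uniform variable is also standard.

Related priority rules are older than \cite{WN}. Work in \cite{CV} and \cite{Wal} shows, for continuous time finite-source models, that utilization of a shared processor is maximized by favoring the user with the shortest thinking time (in \cite{Wal}, among static priority rules). Those results are not used below.

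\section{Multi-user downloading in a special case}\label{sec:model}

\subsection{The single-buffer model}

Fix positive integers $M<N$, rates $\lambda_1,\ldots,\lambda_N\in(0,1]$, and an arbitrary initial state. Let $F_n(t)\in\{0,1\}$ be the content of buffer $n$ at the start of slot $t\in\{0,1,2,\ldots\}$. The service decisions $\alpha_n(t)$ must satisfy:
\begin{equation}\label{eq:feasible}
\alpha_n(t)\in\{0,F_n(t)\},\qquad \sum_{n=1}^N\alpha_n(t)\leq M.
\end{equation}
The arrivals $A_n(t)\in\{0,1\}$ are mutually independent with $Pr[A_n(t)=1]=\lambda_n$. They occur after service, so:
\begin{equation}\label{eq:dynamics}
F_n(t+1)=\max\{F_n(t)-\alpha_n(t),\,A_n(t)\}.
\end{equation}
A \emph{policy} chooses the slot $t$ decisions as a function of the arrivals before slot $t$ and of a random seed that is independent of all arrivals. Thus, it may be randomized, may use the entire past, and may leave servers idle. The number of packets delivered in the first $T$ slots is:
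\[ D(T)=\sum_{t=0}^{T-1}\sum_{n=1}^N\alpha_n(t). \]
The objective is to maximize the throughput $\liminf_{T\to\infty}D(T)/T$.

\subsection{Relation to file downloading}

In the special case of \cite[Section IV]{WN}, $F_n(t)=1$ indicates that user $n$ has a download in progress. Users have equal weights, power is unconstrained, and each served user receives one packet. That packet ends the file with probability $\mu_n$, where $\mu_n=1-\lambda_n$ is assumed. An idle user starts a new file with probability $\lambda_n$.

Hence, a user that is idle or served is active on the next slot with probability $\lambda_n$, while an active user that is not served stays active. These are the dynamics \eqref{eq:dynamics}. The Lyapunov index of an active user, with parameter $V>0$, is $V/(1+\mu_n/\lambda_n)=V\lambda_n$. The indexing algorithm is therefore Max-$\lambda$.

\subsection{Optimality theorem}

Superscripts indicate the policy in use. The superscript $*$ refers to Max-$\lambda$ with any rule for breaking ties.

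\begin{theorem}\label{thm:main}
The following hold for the system \eqref{eq:feasible}--\eqref{eq:dynamics}.
\begin{enumerate}
\item[(a)] All policies can be run from the given initial state on one probability space, each with its correct probability law, so that on every sample path:
\[ D^\pi(T)\leq D^*(T)\quad\mbox{for all policies $\pi$ and all $T\geq0$.} \]
\item[(b)] There is a constant $\theta^*$ such that, for each policy $\pi$, with probability 1:
\begin{equation}\label{eq:optimal}
\limsup_{T\to\infty}\frac{D^\pi(T)}{T}\leq\theta^*=\lim_{T\to\infty}\frac{D^*(T)}{T}.
\end{equation}
This remains true when $D^\pi(T)$ and $D^*(T)$ are replaced by their expectations.
\end{enumerate}
\end{theorem}

Part (b) gives Theorem 3 of \cite{WN}. In part (a), different policies see different arrival sequences with the same law. Appendix A shows that this is necessary.

Informally, every server leaves an empty place behind it, and the controller would like these places to refill quickly. An unused server is the worst case, because its place never refills. The next section makes this precise.

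\section{Proof of optimality}

\subsection{Vacancies}

Regard each empty buffer $n$ as a \emph{vacancy} of rate $\lambda_n$. In addition, whenever a server is unused on a slot, create a permanent \emph{dummy vacancy} of rate $0$. There are no dummies initially. For $x\in[0,1]$, define:
\begin{itemize}
\item $Z_t(x)$: the number of vacancies of rate at most $x$ at the start of slot $t$.
\item $\tilde Z_t(x)$: the same count after the service on slot $t$, but before the arrivals.
\item $L(x)$: the number of queues $n$ with $\lambda_n>x$. This depends on neither time nor policy.
\end{itemize}
The vacancies of rate $0$ are exactly the dummies, and so:
\begin{equation}\label{eq:waste}
Z_t(0)=Mt-D(t).
\end{equation}
It therefore suffices to show that Max-$\lambda$ has the fewest vacancies at every threshold $x$.

\subsection{The service step}

\begin{lemma}\label{lem:service}
Under any policy, for all $t$ and all $x\in[0,1]$:
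\begin{equation}\label{eq:service}
\tilde Z_t(x)\geq\max\{Z_t(x),\;Z_t(1)+M-L(x)\}.
\end{equation}
Equality holds under Max-$\lambda$.
\end{lemma}

\begin{IEEEproof}
Let $s$ be the number of queues of rate greater than $x$ that are served on slot $t$. Each of the $M$ servers creates one vacancy, and exactly $s$ of these have rate greater than $x$. Thus:
\[ \tilde Z_t(x)=Z_t(x)+M-s. \]
Of the $L(x)$ queues of rate greater than $x$, exactly $Z_t(1)-Z_t(x)$ are empty before service. Hence:
\[ s\leq\min\{M,\;L(x)-Z_t(1)+Z_t(x)\}. \]
Max-$\lambda$ attains this bound because it gives these queues priority over all others. Substitution gives \eqref{eq:service}.
\end{IEEEproof}

\subsection{The arrival step}

Let $\xi_k(t)$ and $\eta_n(t)$, for $k\geq1$, $1\leq n\leq N$ and $t\geq0$, be independent uniform variables on $(0,1)$, also independent of the seeds. All policies use these same variables, as follows.

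After the service on slot $t$, list the vacancies, dummies included, in nondecreasing order of rate. Order buffers of equal rate by queue number. Let $r_k$ be the rate of the $k$-th vacancy, with $r_k=\infty$ beyond the end of the list. Then, for $x\in[0,1]$:
\begin{equation}\label{eq:inverse}
r_k\leq x\iff\tilde Z_t(x)\geq k.
\end{equation}
If buffer $n$ is the $k$-th vacancy, it has an arrival exactly when $\xi_k(t)\leq\lambda_n$. If buffer $n$ is occupied, it has an arrival (which is lost) exactly when $\eta_n(t)\leq\lambda_n$.

This construction gives every policy its correct law. Indeed, the list is determined by the seed and the uniform variables of earlier slots, and distinct buffers read distinct uniform variables of slot $t$. Conditioned on the seed and the past, $A_1(t),\ldots,A_N(t)$ are therefore independent Bernoulli variables with means $\lambda_1,\ldots,\lambda_N$.

The $k$-th vacancy survives the slot exactly when $r_k<\xi_k(t)$. This includes the dummies, since $\xi_k(t)>0$. Therefore:
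\begin{equation}\label{eq:arrival}
Z_{t+1}(x)=\#\{k: r_k\leq x\mbox{ and }r_k<\xi_k(t)\}.
\end{equation}

\begin{lemma}\label{lem:arrival}
If $\tilde Z^\pi_t(x)\geq\tilde Z^*_t(x)$ for all $x\in[0,1]$, then $Z^\pi_{t+1}(x)\geq Z^*_{t+1}(x)$ for all $x\in[0,1]$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:inverse}, the hypothesis gives $r^\pi_k\leq r^*_k$ for every $k$. So each index $k$ counted in \eqref{eq:arrival} for Max-$\lambda$ is also counted for $\pi$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

We show by induction on $t$ that:
\begin{equation}\label{eq:order}
Z^\pi_t(x)\geq Z^*_t(x)\quad\forall x\in[0,1].
\end{equation}
The two sides agree at $t=0$. If \eqref{eq:order} holds on slot $t$, then Lemma \ref{lem:service} gives, for every $x$:
\begin{align*}
\tilde Z^\pi_t(x)&\geq\max\{Z^\pi_t(x),\;Z^\pi_t(1)+M-L(x)\}\\
&\geq\max\{Z^*_t(x),\;Z^*_t(1)+M-L(x)\}=\tilde Z^*_t(x).
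\end{align*}
Lemma \ref{lem:arrival} now gives \eqref{eq:order} on slot $t+1$. Taking $x=0$ and using \eqref{eq:waste} proves part (a).

For part (b), note that by (a) all tie-breaking rules for Max-$\lambda$ produce the same process $D^*$. So we may break ties by queue number. The buffer state is then a finite Markov chain. It has a single recurrent class, because it moves from any state to $(1,\ldots,1)$ with probability at least $\prod_n\lambda_n>0$. By the ergodic theorem, the time average of any function of the state of such a chain converges to a constant with probability 1. The function $\min\{M,\sum_nF_n\}$ gives $D^*(T)/T\to\theta^*$, and (a) then gives \eqref{eq:optimal}. Each of the two assertions in \eqref{eq:optimal} concerns the law of one system only, so it holds in the original model as well. The version with expectations follows from (a) and bounded convergence. \hfill\IEEEQED

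\section{Conclusions}

For single-buffer queues with independent Bernoulli arrivals and no power constraint, optimality of Max-$\lambda$ follows from the two recursions \eqref{eq:service} and \eqref{eq:arrival}. Counting wasted service as vacancies of rate zero puts idling and work-conserving policies on the same footing, and makes throughput one coordinate of the state being compared. In the downloading interpretation, the argument relies on the assumption $\mu_n=1-\lambda_n$, as does the theorem of \cite{WN}. It makes no claim about Lyapunov indexing for other file lengths or under a power constraint.

\section*{Appendix A---Identical arrivals do not suffice}

This appendix shows that Theorem \ref{thm:main}(a) fails if all policies are given the same arrival sequence. Take $N=2$, $M=1$ and $0<\lambda_1<\lambda_2<1$, with both buffers initially full. With positive probability, the only arrival during slots $0$ and $1$ is to queue 1 on slot $0$. Max-$\lambda$ serves queue 2 first and loses this arrival, so $D^*(3)=2$. The policy that gives priority to queue 1 accepts the arrival and has $D^\pi(3)=3$.

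\section*{Appendix B---Recovering the backlog ordering}

The proof above does not need the backlog ordering of \cite[Lemma 4]{WN}. This appendix shows that the same recursions also yield it.

Let $\pi$ be work-conserving, meaning that it serves $\min\{M,\sum_nF_n(t)\}$ queues on every slot. Omit the dummies from both the counts and the lists, and call the resulting counts $Y_t$ and $\tilde Y_t$. Then:
\begin{multline}\label{eq:wc}
\tilde Y_t(x)\geq\min\big\{N-L(x),\\ \max\{Y_t(x),\,Y_t(1)+M-L(x)\}\big\},
\end{multline}
with equality under Max-$\lambda$. To see this, first suppose $Y_t(1)+M\geq N$. Then service empties every buffer, and both sides equal $N-L(x)$. Otherwise all $M$ servers are used, so the proof of Lemma \ref{lem:service} applies to $Y_t$. The outer minimum then has no effect, because $\tilde Y_t(x)\leq N-L(x)$.

The right side of \eqref{eq:wc} is nondecreasing in $Y_t$, and the proof of Lemma \ref{lem:arrival} is unchanged. The same induction gives $Y^\pi_t(x)\geq Y^*_t(x)$ for all $t$ and $x$. At $x=1$ this says that, under this coupling, $\sum_nF^\pi_n(t)\leq\sum_nF^*_n(t)$ for all $t$.

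\end{document}
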